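# A SHORT PROOF OF THE CONIC REFORMULATION OF DISTRIBUTIONALLY ROBUST THREE-STAGE LINEAR PROGRAMS UNDER AFFINE DECISION RULES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Sun, Teo, Yu and Zhang state that a stagewise independent, distributionally robust three-stage linear program is equivalent, under affine decision rules, to a conic program of polynomial size. We prove this equivalence with two separating hyperplanes, treating all stages at once. The conic program has to be corrected, because the printed one gives only an upper bound. As in their paper, the supports are compact with nonempty interior. Their conic descriptions must be strictly feasible or use nice cones, such as polyhedral, second-order or semidefinite cones; any other cone is first replaced by one of its faces. Polynomial-time solvability, in the usual sense, follows for products of orthants, second-order cones and semidefinite cones.

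**Keywords:** *stochastic programming, conic optimization, affine decision rules, separation*

**Mathematics Subject Classification:** *90C15; 90C25*

## 1 Introduction

Multi-stage stochastic linear programs describe decisions that alternate with observations. With three stages, one chooses $x_1$, observes $\tilde z_1$, chooses $x_2$, observes $\tilde z_2$, and chooses $x_3$. Here $x_k\in\mathbb R^{d_k}$, the random vectors $\tilde z_k\in\mathbb R^{r_k}$ are independent, and the feasible sets are

$$
\begin{aligned}
\mathcal X_1&=\{x_1\ge0: A_1x_1=b_1\},\\
\mathcal X_2&=\{x_2\ge0: A_2(\tilde z_1)x_1+B_2x_2=b_2(\tilde z_1)\},\\
\mathcal X_3&=\{x_3\ge0: A_3(\tilde z_1,\tilde z_2)x_1+B_3x_2+C_3x_3=b_3(\tilde z_1,\tilde z_2)\}.
\end{aligned}\tag{1.1}
$$

Suppose that the distribution at stage $k$ is only known to lie in an ambiguity set $\mathcal P_k$. Li, Sun, Teo, Yu and Zhang [10] study the resulting distributionally robust three-stage stochastic linear program (DR-TSSLP),

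$$
\min_{x_1\in\mathcal X_1}\Big\{c_1^\top x_1+\sup_{\mathbb P_1\in\mathcal P_1}\mathbb E_{\mathbb P_1}\min_{x_2\in\mathcal X_2}\Big[c_2^\top x_2+\sup_{\mathbb P_2\in\mathcal P_2}\mathbb E_{\mathbb P_2}\min_{x_3\in\mathcal X_3}c_3^\top x_3\Big]\Big\},\tag{1.2}
$$

with ambiguity sets in the format of Wiesemann, Kuhn and Sim [14]. Their main result [10, Theorem 3.2] says that (1.2) is equivalent to a conic program of polynomial size when the data and the decisions are affine in the observations. Their argument treats the third stage by semi-infinite duality, Sion's minimax theorem and repeated conic duality. It then calls for a second round of the same steps, which is omitted.

Related reformulations in [4, 14] also begin by dualizing a problem over measures. Zhen, Kuhn and Wiesemann [15] avoid abstract semi-infinite duality by using finite-dimensional convex duality. It is also known that the expected cost of an affine rule depends only on the mean; see Leclère [9], and Jensen's bound in [7, Section 6.1]. The shortest proof we can assemble from these works replaces each distribution by its mean and dualizes the resulting robust problem. That proof must identify the set of means. Since this set need not be strictly feasible, it also needs a duality theorem for bounded feasible sets, besides the one for strictly feasible sets.

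The contribution of this paper is a proof that needs neither of those steps. It also uses no infinite-dimensional duality, no minimax theorem and no recursion over stages. One hyperplane turns the whole nested objective into a single affine inequality on the support. A second turns every such inequality into conic constraints. Both devices are classical: bounding expectations by majorants comes from the moment problem [6], and the second device is the conic Farkas lemma of robust optimization [1]. Both arguments are given in full.

The theorem cannot be proved exactly as printed, for three reasons.

1. Program (3.10) of [10] can have the wrong optimal value (Example 4.1). We prove the equivalence for a corrected and slightly smaller program, and determine what the printed one computes.
2. In [10], strict feasibility is inferred from the supports having nonempty interior. This is harmless for the standard cones, but a general cone must first be replaced by a face (Section 2.2 and Example 4.2).
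3. Polynomial-time solvability cannot hold for all regular cones unless $\mathrm P=\mathrm{NP}$ (Remark 3.1).

Section 2 sets out the assumptions and the Farkas lemma. Section 3 proves the reformulation. Section 4 gives the counterexamples and confirms the values computed in [10].

## 2 Assumptions on the Sets $\mathcal P_k$ and on the Data

### 2.1 Notation

A cone is *regular* if it is closed, convex and pointed and has nonempty interior. The dual of a cone $\mathcal K$ is $\mathcal K^*=\{s:s^\top y\ge0\ \ \forall y\in\mathcal K\}$. The symbol $\equiv$ means that two affine functions agree on the whole space.

We use two separation facts in Euclidean space [13, Section 11]. Disjoint nonempty convex sets are weakly separated by a nonzero linear functional. A point outside a nonempty compact convex set is strictly separated from it.

### 2.2 The sets $\mathcal P_k$

For $k=1,2$, let $\zeta_k=(z_k,u_k)$, where $u_k$ is an auxiliary vector that may be absent. Given a regular cone $\mathcal K_k$, matrices $S_k=[G_k\ \ H_k]$ and $D_k=[E_k\ \ F_k]$, and vectors $h_k,g_k$, put

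$$
\Omega_k=\{\zeta_k:S_k\zeta_k-h_k\in\mathcal K_k\},\qquad
\mathcal P_k=\{\mathbb P:\mathbb P(\Omega_k)=1,\ \mathbb E_{\mathbb P}[D_k\tilde\zeta_k]=g_k\}.
$$

Our standing assumption is that of [10], where $\mathcal P_k\neq\emptyset$ is implicit.

**(A)** Each $\Omega_k$ is compact with nonempty interior, and each $\mathcal P_k$ is nonempty.

To handle the stages together, we stack $\zeta=(\zeta_1,\zeta_2)$, $h=(h_1,h_2)$ and $g=(g_1,g_2)$, and set

$$
S=\operatorname{diag}(S_1,S_2),\quad D=\operatorname{diag}(D_1,D_2),\quad \mathcal K=\mathcal K_1\times\mathcal K_2,\quad \Omega=\Omega_1\times\Omega_2 .
$$

The description of $\Omega_k$ is *strictly feasible* if $S_k\zeta_k-h_k\in\operatorname{int}\mathcal K_k$ for some $\zeta_k$. Under (A), this can always be arranged by facial reduction [5]. Let $\mathcal F_k$ be the smallest face of $\mathcal K_k$ containing the convex set $S_k\Omega_k-h_k$. That set meets the relative interior of $\mathcal F_k$ [13, Theorems 18.1 and 18.2]. The affine map $\zeta_k\mapsto S_k\zeta_k-h_k$ sends a nonempty open set, and hence the whole space, into the span of $\mathcal F_k$. So $\mathcal F_k$, viewed as a regular cone in its span, gives a strictly feasible description of the same $\Omega_k$.

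A cone $\mathcal C$ is *nice* if $\mathcal F^*=\mathcal C^*+\mathcal F^\perp$ for each of its faces $\mathcal F$. Polyhedral, second-order and semidefinite cones and their products are nice [12]. If $\mathcal K_k$ is nice, then multipliers $s\in\mathcal F_k^*$ and multipliers $s\in\mathcal K_k^*$ produce the same functions $s^\top(S_k\zeta_k-h_k)$. Conic multipliers enter our programs only through the coefficients of these functions, so for a nice cone we may keep the original $\mathcal K_k^*$.

### 2.3 A duality lemma

The following standard lemma applies to $\Omega$ and to each $\Omega_k$.

**Lemma 2.1.** (Conic Farkas lemma) *Let $\Omega=\{\zeta:S\zeta-h\in\mathcal K\}$, and suppose that $S\bar\zeta-h\in\operatorname{int}\mathcal K$ for some $\bar\zeta$. An affine function $\varphi$ is nonnegative on $\Omega$ if and only if*

$$
\varphi(\zeta)\equiv\rho+s^\top(S\zeta-h)\quad\text{for some }\rho\ge0,\ s\in\mathcal K^*.
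$$

*Proof.* Sufficiency is clear. If $\varphi\ge0$ on $\Omega$, then the range of the affine map $\zeta\mapsto(S\zeta-h,\varphi(\zeta))$ misses $\mathcal K\times(-\infty,0)$. Separation gives $(s,\mu)\ne0$ with

$$
\mu\varphi(\zeta)-s^\top(S\zeta-h)\ \ge\ \mu\tau-s^\top y\qquad\forall\,\zeta,\ \ y\in\mathcal K,\ \ \tau<0 .
$$

The right side is bounded above, so $s\in\mathcal K^*$, $\mu\ge0$, and its supremum is $0$. The left side is then affine and everywhere nonnegative, so it is a constant $\rho\ge0$. If $\mu=0$, then $s\ne0$ and $\rho=-s^\top(S\bar\zeta-h)<0$, a contradiction. Divide by $\mu$. ∎

### 2.4 Affine dependence of the data and the decisions

As in [10], the matrices $B_2,B_3,C_3$ are constant, and

$$
A_2(z_1)=A_{20}+\sum_{j=1}^{r_1}z_{1j}A_{2j},\qquad
A_3(z_1,z_2)=A_{30}+\sum_{j=1}^{r_1}z_{1j}A_{3j}+\sum_{j=1}^{r_2}z_{2j}\bar A_{3j}.
$$

The vectors $b_2,b_3$ have the same form, with coefficients $b_{2j},b_{3j},\bar b_{3j}$. A *policy* $\pi$ consists of $x_1$ and affine decision rules [2]

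$$
x_2(z_1)=x_{20}+X_2z_1,\qquad x_3(z_1,z_2)=x_{30}+X_3z_1+\bar X_3z_2 .
$$

We write $x_{2j},x_{3j},\bar x_{3j}$ for the $j$th columns of $X_2,X_3,\bar X_3$, and $x_2^q,x_3^q,\bar x_3^q$ for their transposed $q$th rows. The $q$th entry of $x_{k0}$ is $x_{k0}^q$.

A policy is *feasible* if it satisfies (1.1) for every $\zeta\in\Omega$. Its total cost is the affine function

$$
f_\pi(\zeta)=c_1^\top x_1+c_2^\top x_2(z_1)+c_3^\top x_3(z_1,z_2).
$$

For any affine $f$, define

$$
\mathcal R(f)=\sup_{\mathbb P_1\in\mathcal P_1}\mathbb E_{\mathbb P_1}\sup_{\mathbb P_2\in\mathcal P_2}\mathbb E_{\mathbb P_2}f(\tilde\zeta_1,\tilde\zeta_2).
$$

Under (A), the inner supremum is an affine function of $\zeta_1$, and $\mathcal R(f)$ is finite. DR-TSSLP under affine dependence, as set up in [10, Section 2.4], is the problem

$$
\inf\{\mathcal R(f_\pi):\pi\text{ is a feasible policy}\}.\tag{2.1}
$$

Its value equals that of (1.2) when (1.2) has an optimal solution with affine recourse decisions, and is an upper bound in general.

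## 3 DR-TSSLP as a Conic Optimization Problem

We first remove all the expectations in one step.

**Lemma 3.1.** *Assume (A), and let $f$ be affine. Then $\mathcal R(f)$ is the infimum of the numbers $\gamma$ for which some $\xi=(\xi_1,\xi_2)$ satisfies*

$$
f(\zeta)\le\gamma+\xi^\top(D\zeta-g)\qquad\forall\,\zeta\in\Omega.\tag{3.1}
$$

*Proof.* The term $\xi_k^\top(D_k\tilde\zeta_k-g_k)$ has mean zero under every $\mathbb P_k\in\mathcal P_k$. Hence (3.1) implies $\mathcal R(f)\le\gamma$.

Conversely, let $\gamma>\mathcal R(f)$. If $\zeta\in\Omega$ and $D\zeta=g$, then the point mass at $\zeta_k$ belongs to $\mathcal P_k$ for each $k$, so $f(\zeta)\le\mathcal R(f)<\gamma$. Thus $(g,\gamma)$ lies outside the compact convex set $\{(D\zeta,f(\zeta)):\zeta\in\Omega\}$. Strict separation gives $(\xi,\mu)$ with

$$
\mu\,(f(\zeta)-\gamma)<\xi^\top(D\zeta-g)\qquad\forall\,\zeta\in\Omega .
$$

Integrating against any $\mathbb P_1\times\mathbb P_2$ with $\mathbb P_k\in\mathcal P_k$ gives $\mu(\mathbb Ef-\gamma)<0$. Since $\mathbb Ef\le\mathcal R(f)<\gamma$, we have $\mu>0$. Divide by $\mu$. ∎

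The conic program has as variables the policy $\pi$ and the multipliers $\xi_k,\alpha_k,s^q,t_k^q$. With $k=1,2$ throughout, it reads

$$
\inf\quad c_1^\top x_1+c_2^\top x_{20}+c_3^\top x_{30}+\sum_{k=1}^2\big(g_k^\top\xi_k-h_k^\top\alpha_k\big)\tag{3.2a}
$$

subject to

$$
\begin{aligned}
&G_1^\top\alpha_1=E_1^\top\xi_1-X_2^\top c_2-X_3^\top c_3,\qquad G_2^\top\alpha_2=E_2^\top\xi_2-\bar X_3^\top c_3,\\
&H_k^\top\alpha_k=F_k^\top\xi_k,\qquad \alpha_k\in\mathcal K_k^*,
\end{aligned}\tag{3.2b}
$$

$$
\begin{aligned}
&A_1x_1=b_1,\qquad x_1\ge0,\\
&A_{2j}x_1+B_2x_{2j}=b_{2j},\quad A_{3j}x_1+B_3x_{2j}+C_3x_{3j}=b_{3j},&&j=0,\dots,r_1,\\
&\bar A_{3j}x_1+C_3\bar x_{3j}=\bar b_{3j},&&j=1,\dots,r_2,
\end{aligned}\tag{3.2c}
$$

$$
\begin{aligned}
&x_{20}^q+h_1^\top s^q\ge0,\quad G_1^\top s^q=x_2^q,\quad H_1^\top s^q=0,\quad s^q\in\mathcal K_1^*,&&q=1,\dots,d_2,\\
&x_{30}^q+h_1^\top t_1^q+h_2^\top t_2^q\ge0,\quad G_1^\top t_1^q=x_3^q,\quad G_2^\top t_2^q=\bar x_3^q,&&q=1,\dots,d_3,\\
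&H_k^\top t_k^q=0,\quad t_k^q\in\mathcal K_k^*,&&q=1,\dots,d_3.
\end{aligned}\tag{3.2d}
$$

If $N$ bounds all dimensions of the data, then (3.2) has $O(N^2)$ scalar variables and linear constraints, and $O(N)$ conic constraints.

**Theorem 3.1.** *Assume (A) and affine dependence. For each $k$, suppose that the description of $\Omega_k$ is strictly feasible or that $\mathcal K_k$ is nice; if neither holds, replace $\mathcal K_k$ by $\mathcal F_k$. Then (2.1) is equivalent to the polynomial-size conic program (3.2), in the following sense.*

*(i) A policy is feasible if and only if it extends to a feasible point of (3.2).*

*(ii) For each feasible policy $\pi$, the infimum of (3.2a) over these extensions is $\mathcal R(f_\pi)$.*

*In particular, the optimal values agree, and for every $\varepsilon\ge0$ an $\varepsilon$-optimal solution of (3.2) contains an $\varepsilon$-optimal policy.*

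*Proof.* By Section 2.2 we may assume strict feasibility.

The constraints are handled as usual for affine rules [2, 8]. An affine function vanishes on a set with nonempty interior exactly when its coefficients vanish. So the first-stage constraints and the equations in (1.1) amount to (3.2c). By Lemma 2.1, the entries of $x_2(z_1)$ are nonnegative on $\Omega_1$, and those of $x_3(z_1,z_2)$ are nonnegative on $\Omega$, exactly when (3.2d) has a solution.

By Lemmas 3.1 and 2.1, $\mathcal R(f_\pi)$ is the infimum of the numbers $\gamma$ such that

$$
\gamma+\xi^\top(D\zeta-g)-f_\pi(\zeta)\equiv\rho+\alpha^\top(S\zeta-h)
$$

for some $\xi$, some $\rho\ge0$ and some $\alpha\in\mathcal K^*$. Equating linear terms gives (3.2b). Equating constant terms gives

$$
\gamma=\rho+f_\pi(0)+g^\top\xi-h^\top\alpha,
$$

which is smallest at $\rho=0$, where it equals (3.2a). Since $\mathcal R(f_\pi)$ is finite, (3.2b) has a solution for every policy. This proves (i) and (ii). ∎

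We now compare (3.2) with program (3.10) of [10]. Apart from misprints in the symbol $x_1$ and in the ranges of $q$, that program consists of (3.2c), (3.2d) and

$$
\begin{aligned}
\inf\quad&c_1^\top x_1+g_1^\top\xi_1+\eta_1\\
\text{s.t.}\quad&h_1^\top\alpha_1+\eta_1-\eta_2-g_2^\top\xi_2-c_2^\top x_{20}\ge0,\\
&h_1^\top\beta_1+h_2^\top\alpha_2-c_3^\top x_{30}+\eta_2\ge0,\\
&G_1^\top\alpha_1=E_1^\top\xi_1-X_2^\top c_2,\qquad G_2^\top\alpha_2=E_2^\top\xi_2-\bar X_3^\top c_3,\\
&H_k^\top\alpha_k=F_k^\top\xi_k,\qquad\alpha_k\in\mathcal K_k^*,\\
&G_1^\top\beta_1=-X_3^\top c_3,\qquad H_1^\top\beta_1=0,\qquad\beta_1\in\mathcal K_1^*.
\end{aligned}\tag{3.3}
$$

It also lists the inequality $h_2^\top\alpha_2+g_2^\top\xi_2+\eta_2\ge0$, which appears neither in [10, Theorem 3.1] nor in the computed instance [10, (4.4)]. We leave this inequality out; keeping it can only raise the optimal value.

**Proposition 3.1.** *Under the hypotheses of Theorem 3.1, the infimum in (3.3) for a fixed feasible policy $\pi$ is*

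$$
\mathcal R\big(f_\pi-c_3^\top X_3z_1\big)+\max_{\zeta_1\in\Omega_1}c_3^\top X_3z_1 .\tag{3.4}
$$

*This is at least $\mathcal R(f_\pi)$, with equality if $X_3^\top c_3=0$.*

*Proof.* Eliminating $\eta_1$ and $\eta_2$ leaves the objective $f_\pi(0)+g^\top\xi-h^\top\alpha-h_1^\top\beta_1$. The constraints on $(\xi,\alpha)$ are (3.2b) with $X_3$ set to zero. By the preceding proof, minimizing over $(\xi,\alpha)$ gives the first term of (3.4). Lemma 2.1, applied to $\gamma-c_3^\top X_3z_1$ on $\Omega_1$, shows that the least value of $-h_1^\top\beta_1$ is the second term. The comparison with $\mathcal R(f_\pi)$ holds because $\mathcal R$ is monotone and commutes with adding constants. ∎

Thus the printed program charges the term $c_3^\top X_3z_1$ at its worst realization, whereas (1.2) places it under an expectation. The discrepancy enters at [10, (3.9)], where multipliers introduced for a fixed $z_1$ are required to serve for all $z_1$.

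**Remark 3.1.** (Complexity) Suppose that each $\mathcal K_k$ is a product of orthants, second-order cones and semidefinite cones. These cones are nice and self-dual, so (3.2) is a linear, second-order cone or semidefinite program of polynomial size. It is therefore solvable in polynomial time in the usual sense [3]: exactly for linear programs with rational data, and otherwise to a prescribed accuracy, given a bound on the variables.

Some restriction on the cones is necessary. Let $\Omega_1$ consist of the completely positive matrices $Z$ whose entries sum to at most $1$, and require the expected sum to be $1$. For a graph with adjacency matrix $\Gamma$, impose $x_1=x_3=0$ and $x_2=\langle I+\Gamma,Z\rangle$, with $c_2=-1$. The optimal value is $-\min\{y^\top(I+\Gamma)y:y\ge0,\ \sum_i y_i=1\}$. By [11], this minimum is the reciprocal of the stability number of the graph, which is NP-hard to compute.

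**Remark 3.2.** (Attainment) The infimum over multipliers need not be attained. If $\Omega_1$ is the unit disc, $\mathbb E\tilde z_{11}=1$ and $f=z_{12}$, then $\mathcal R(f)=0$, but no $\xi_1$ gives $z_{12}\le\xi_1(z_{11}-1)$ on the disc.

The infimum is attained if $g$ lies in the relative interior of $D\Omega$. Indeed, the concave function $\psi(y)=\sup\{f(\zeta):\zeta\in\Omega,\ D\zeta=y\}$ satisfies $\psi(g)\le\mathcal R(f)$, by the point-mass argument. Being finite at a relative interior point of its domain, it has a supergradient $\xi$ there [13, Theorems 7.2 and 23.4]. This gives (3.1) with $\gamma=\mathcal R(f)$. No compactness is used here. Under this condition on $g$, Theorem 3.1 and Proposition 3.1 therefore extend to unbounded supports, for distributions with finite means and policies of finite cost, with a supremum in (3.4).

**Remark 3.3.** (More stages) The proof of Theorem 3.1 does not depend on $\Omega$ having two factors. With affine data, constant recourse matrices and the same hypotheses at each stage, it applies to any number of stages.

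## 4 Numerical Examples

### 4.1 Two counterexamples to the printed statement

**Example 4.1.** Let all decisions and observations be scalars, with no auxiliary variables. Take $\Omega_k=[0,1]$, described by $(z_k,1-z_k)\in\mathbb R_+^2$, and require $\mathbb E\tilde z_k=\frac12$. Let the constraints and costs be

$$
x_1=0,\qquad x_2=\tilde z_1,\qquad x_3-x_2=0,\qquad(c_1,c_2,c_3)=(0,0,1).
$$

All the assumptions of [10] hold, including relatively complete recourse. The decisions are forced and affine, so (1.2), (2.1) and (3.2) have value $\frac12$. Here $f_\pi=c_3^\top X_3z_1=z_1$, so (3.4) equals $1$. The printed program therefore has value at least $1$, with or without its extra inequality.

**Example 4.2.** In the same problem, describe $\Omega_1=[0,1]$ by $(z_1,0,1)\in\mathcal K_1$, where $\mathcal K_1$ is the regular cone generated by

$$
\{(a,b,1):|a|\le1,\ \min(a,0)^2\le b\le1\}.
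$$

For the forced rule $x_2=z_1$, (3.2d) requires some $s\in\mathcal K_1^*$ with $s_1=1$ and $s_3\le0$. Testing $s$ against $(-\varepsilon,\varepsilon^2,1)\in\mathcal K_1$ gives $-\varepsilon+s_2\varepsilon^2\ge0$ for all small $\varepsilon>0$, which is impossible. So (3.2d) is infeasible although (A) holds. The passage to a face in Theorem 3.1 cannot be omitted for general cones.

### 4.2 The steel purchase example

The example of [10, Section 4] can be solved by hand. In each of two months, a firm holding $\sigma$ units of steel observes moulding hours $m\in[m_-,m_+]$ and assembly hours $a\in[a_-,a_+]$. It then makes $w\ge0$ wrenches and $p\ge0$ pliers, subject to

$$
w+p\le m,\qquad 0.3w+0.5p\le a,\qquad \tau:=\sigma-1.5w-p\ge0 .
$$

The two boxes are $[21,25]\times[8,10]$ and $[23,27]\times[9,12]$, and the means are their centers. After the steel purchases are substituted, the total profit is the sum over both months of $\Pi=43w+42p-\kappa\tau$. In the first month $\kappa$ is the storage cost, $1$ or $50$. In the second month $\kappa=58$.

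Under an affine policy, the expected value of $\Pi$ is the average of its values at the corners $(m_-,a_+)$ and $(m_+,a_-)$. For the second month, $z_1$ is held at its mean. The stock $\sigma$ is the same at both corners.

If $\kappa\ge\frac{178}9$, the constraints at the two corners give, respectively,

$$
\Pi+\tfrac{178}9\sigma\le\tfrac{218}3m_-,\qquad \Pi-\tfrac{178}9\sigma\le\tfrac{400}9a_- .
$$

Hence $\mathbb E\Pi\le\frac{109}3m_-+\frac{200}9a_-$. Equality holds for the feasible rule

$$
\sigma=1.5m_-,\qquad p=\tfrac14(m-m_-)\big(\tfrac{10}3a_--m_-\big),\qquad w=m_--\tfrac23p .
$$

This gives $940\frac79$ for the first month with $\kappa=50$, and $1035\frac23$ for the second month.

For the first month with $\kappa=1$, the corners give $\Pi+\sigma\le44.5\cdot21$ and $\Pi-\sigma\le41.5\cdot25$. Hence $\mathbb E\Pi\le986$, with equality for $\sigma=37.5$, $w=m$, $p=0$. In both cases the first month leaves at most $6$ units of steel, so a nonnegative affine purchase brings the stock to the $34.5$ needed in the second month.

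| Storage cost | Optimal first purchase | Optimal profit |
|---|---|---|
| $1$ | $37.5$ | $2021\frac23$ |
| $50$ | $31.5$ | $1976\frac49$ |

Table 4.1: Exact solutions of the steel purchase example under affine rules

These values agree with Tables 4.4 and 4.5 of [10]. The lifted supports used there are unbounded in $u_k$, but $g$ is interior to $D\Omega$, so Remark 3.2 applies. Both optimal policies have $X_3=0$, and Proposition 3.1 explains why the error in the printed program did not affect those computations.
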